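\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\imp#1#2{#1\rightarrow_p #2}
\def\vp#1#2{#1\vee_p #2}
\def\enc{{\sf enc}}
\def\Setup{{\sf Setup}}
\def\New{{\sf New}}
\def\Step{{\sf Step}}
\def\Read{{\sf Read}}
\def\Id{{\rm Id}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defin}[theo]{Definition}

\def\proof{\par\smallskip\noindent{\bf Proof. }}
\def\com{\par\medskip\noindent{\bf Comment. }}
\def\fin{\hfill\rule{1ex}{1ex}\par\medskip}

\title{Primal implication as identity-based encryption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
V.~Krupski interpreted the implication of primal infon logic as
encryption. We determine which encryption it is. An implementation of
a logic performs every inference by a public polynomial-time algorithm
and hides the contents of underivable atoms. The agents share a clock,
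the adversary is passive, and the run is chosen independently of the
keys. We prove that primal logic, with or without group keys and
backdoors, has such an implementation if and only if identity-based
encryption exists. Ciphertexts may serve as keys and keys may form
cycles; the construction needs no trusted party, no circular security
assumption and no advance bound on the length of the run. For
intuitionistic implication the corresponding primitive is witness
encryption for NP. It is necessary, and for runs of bounded length it
is sufficient given one-way functions and non-interactive
zero-knowledge proofs.
\end{abstract}

\section{Introduction}

Primal infon logic (\cite{GN}, \cite{BG}, \cite{CG}, \cite{GB}) was
designed to describe what an agent can extract from the information in
her possession. Its implication obeys two rules only:
$$
\frac{\psi}{\imp{\varphi}{\psi}}\;(\imp{}{}I),\qquad\qquad
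\frac{\varphi\qquad\imp{\varphi}{\psi}}{\psi}\;(\imp{}{}E).
$$
Krupski \cite{Kr} reads $\imp{\varphi}{\psi}$ as the message $\psi$
encrypted with the key $\varphi$. In the same spirit primal
disjunction becomes a group key and $\bot$ becomes a backdoor. He
proves soundness and completeness for algebras of strings with these
operations.

That semantics makes no demand of secrecy. The algebra used for
completeness writes the key and the message side by side. So it
remains to find out whether the logic can be {\em enforced}: can infons
be represented by strings in such a way that derivable information is
easy to compute and underivable information is out of reach? And what
kind of encryption does this take?

Three features of the logic make the question difficult. Rule
$(\imp{}{}I)$ lets an agent encrypt with a key that she does not have.
Every infon, a ciphertext included, may be a key. Keys may encrypt one
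another in cycles.

\par\medskip\noindent
{\bf Example.} Alice, Bob and Carol own the atoms $a$, $b$ and $c$. The
names of atoms are public and their contents are secret; the content
of $c$ is a voucher. Alice gives a courier the ciphertext
$\imp{b}{a}$. Carol has never seen it, but she wants to pay whoever
carries it, and she publishes $\imp{(\imp{b}{a})}{c}$.

The courier must be able to get the voucher, although he cannot read
his own parcel. A person who has $b$ and a different parcel
$\imp{d}{a}$ must not get it. Thus the owner of $a$ can issue any number
of independent decryption keys, and other people can encrypt to each
of them knowing only its description. This is the situation of
identity-based encryption (IBE).

Suppose now that Alice also publishes $\imp{c}{a}$. Then $a$ gives
$\imp{b}{a}$, which gives $c$, which gives $a$ again. An insider must be
able to go round this cycle as often as he likes. An outsider who sees
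the two published ciphertexts must learn nothing. \fin

We show that the example tells the whole story: {\em primal logic has a
secure implementation if and only if IBE exists.}

Section \ref{IMPL} gives the definitions. Security is that against a
passive adversary, for a run whose structure is public and does not
depend on the keys. The agents have a common clock, and the cost of a
step may grow polynomially with time.

Sections \ref{KEYS} and \ref{CYCLES} construct an implementation of all
the systems of \cite{Kr} from any IBE scheme. In particular, the
computational Diffie--Hellman assumption suffices \cite{DG1}. The
closest earlier results belong to the theory of computational
soundness founded by Abadi and Rogaway \cite{AR}, where composed keys
were treated by Laud and Corin \cite{LC}. In that theory key cycles are
excluded \cite{AR}, or require encryption that is secure for
key-dependent messages \cite{ABHS}, or are conceded to the adversary
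\cite{Mi}. We need none of this, because we are free to design the
representation of infons. Each decryption returns a slightly weaker key
than the one that was encrypted, which destroys the cycles. The losses
form a convergent series, so no key ever becomes useless.

Section \ref{CONVERSE} proves the converse. The two rules for
implication already yield IBE, even if the length of runs is bounded in
advance. So primal implication is a strong kind of encryption: IBE has
no black-box construction even from trapdoor permutations
\cite{BPRVW}.

Section \ref{INT} asks the same question about intuitionistic
implication, that is, about the price of the deduction theorem. Its
implementation yields witness encryption for NP \cite{GGSW}.
Conversely, witness encryption, one-way functions and statistically
sound non-interactive zero-knowledge proofs suffice to implement it,
for runs of length bounded in advance. The restriction that defines
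primal implication was introduced to make derivability easy to decide.
Our results show that it also marks the step from witness encryption
down to IBE.

\section{Implementations of a calculus}\label{IMPL}

A {\em calculus} consists of a propositional language and a
polynomial-time decidable set of {\em inferences}. An inference is a
string that displays $k\ge 0$ premises and a conclusion. Formulas are
called infons and are written with all parentheses; atoms are named by
nonempty binary strings. A {\em theory} is a set of infons closed under
inferences. We write $\Gamma\vdash\varphi$ if $\varphi$ belongs to the
least theory containing $\Gamma$.

The inferences of {\bf P} are the instances of $(\imp{}{}I)$,
$(\imp{}{}E)$ and
$$
\frac{}{\top}\;(\top),\qquad
\frac{\varphi_1\quad\varphi_2}{\varphi_1\wedge\varphi_2}\;(\wedge I),\qquad
\frac{\varphi_1\wedge\varphi_2}{\varphi_i}\;(\wedge E_i),
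$$
each supplied with the name of its rule. A {\em primal calculus} is
{\bf P} extended by any subset of the rules
$$
\frac{\varphi_i}{\vp{\varphi_1}{\varphi_2}}\;(\vp{}{}I)\ \ (i=1,2),\qquad
\frac{\bot}{\varphi}\;(\bot E),\qquad
\frac{\bot\qquad\imp{\varphi}{\psi}}{\psi}\;(\bot E_w).
$$
The language contains $\vp{}{}$ or $\bot$ only when a rule for it is
present, and $\bot$ is counted among the atoms. The systems {\bf P},
${\bf P}[\bot]$, ${\bf P}[\bot_w]$ and ${\bf P}[\vp{}{}]$ of \cite{Kr}
are primal calculi.

The joint activity of all agents is recorded in a script.

\begin{defin}\rm
A {\em script} is a finite sequence of lines. A line is either a
{\em declaration} of an atom, or an inference with references to earlier
lines that carry its premises. It {\em carries} the declared atom or the
conclusion of the inference. No atom is declared twice, and all atoms of
an inference are declared before it. If $\bot$ is an atom of the language,
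the first line declares it.

Every line has an integer {\em stamp} $t$. The stamps strictly increase,
and the total length of the declarations and inferences up to and
including a line is at most its stamp.
\end{defin}

A stamp is a reading of a clock that runs at least as fast as the agents
write. Below $\lambda$ is the security parameter.

\begin{defin}\label{DEFIMPL}\rm
An {\em implementation} of a calculus consists of four probabilistic
algorithms. Given a script and {\em contents} $m_a\in\{0,1\}^\lambda$ of
its atoms, they produce a {\em run}, in which every line receives a string
called its {\em token}.
\begin{itemize}
\item $\Setup(1^\lambda)$ outputs public parameters $pp$, which are
available to the other algorithms.
\item At a declaration of $a$ with stamp $t$, $\New(1^t,a,m_a)$ outputs
a token and a record $pk_a$. The record is added to a public
{\em directory}.
\item At an inference $\rho$ with stamp $t$,
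$\Step(1^t,\rho,\tau_1,\ldots,\tau_k)$ computes a token from the tokens
of the premises.
\item $\Read(a,pk_a,\tau)$ always returns $m_a$ when $\tau$ is the token
of a line that carries the atom $a$.
\end{itemize}
$\New$ and $\Step$ may consult the current directory. $\Setup$ takes time
polynomial in $\lambda$. The other algorithms take time polynomial in
$\lambda+t$ at a line with stamp $t$.

In a {\em bounded implementation} $\Setup$ receives an additional input
$1^n$, only scripts with stamps at most $n$ are considered, and all running
times are polynomial in $\lambda+n$.
\end{defin}

Let $X$ be a set of lines and $\Gamma$ the set of infons they carry. The
{\em view} of $X$ consists of $pp$, the directory and the tokens of the
lines in $X$.

\begin{defin}\label{DEFSEC}\rm
A (bounded) implementation is {\em secure} if the following holds for every
polynomial $n(\lambda)$. Choose, for each $\lambda$, a script with stamps at
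most $n(\lambda)$, a set $X$ of its lines, and two assignments of contents
that agree on all atoms $a$ with $\Gamma\vdash a$. Then the two views of $X$
are computationally indistinguishable.
\end{defin}

Throughout the paper adversaries are polynomial-size circuits, and all
schemes are perfectly correct. ``IBE'' means selectively secure IBE with
identities in $\{0,1\}^\lambda$: the adversary names the attacked identity
in advance and may then request the keys of all other identities.
See \cite{Go} for the standard primitives.

A secure implementation is also a secure bounded one, since it may
ignore $n$. Definition \ref{DEFSEC} speaks about atoms only, but it controls
all infons.

\begin{lem}\label{FRESH}
Let the calculus be primal, and let the atom $q\ne\bot$ occur neither in
$\Gamma$ nor in $\varphi$. Then $\Gamma,\imp{\varphi}{q}\vdash q$ iff
either $\Gamma\vdash\varphi$, or $(\bot E_w)$ is present and
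$\Gamma\vdash\bot$.
\end{lem}

\proof The ``if'' part is clear. Suppose both alternatives fail. Then the
theory $D$ of $\Gamma$ contains neither $\varphi$ nor $\bot$. Define a set $D'$
that agrees with $D$ on infons without $q$. On the other infons proceed by
induction: $q\notin D'$; a conjunction is in $D'$ iff both its parts are; a
disjunction is in $D'$ iff one of its parts is; an implication is in $D'$ iff
its consequent is in $D'$ or it equals $\imp{\varphi}{q}$.

Consider a rule for a binary connective. If the infon introduced or eliminated
does not contain $q$, the rule preserves $D'$ because $D$ is a theory. Otherwise
it does so by the definition of $D'$ and because $\varphi\notin D'$. The rules
for $\bot$ do not apply. So $D'$ is a theory that contains $\Gamma$ and
$\imp{\varphi}{q}$ but not $q$. \fin

Thus every secure implementation gives a computational form of soundness and
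completeness. Apart from the use of the universal key, tokens for $\Gamma$ open
a fresh ciphertext with the key $\varphi$ exactly when $\Gamma\vdash\varphi$.

\com Different lines that carry the same infon may have different tokens,
whereas in \cite{Kr} an infon has a single value. Uniqueness would be a further
cryptographic demand. If all owners of $a_1,\ldots,a_k$ obtained the same token
for their disjunction, they would agree without interaction on a string that an
outsider cannot compute. This is multiparty non-interactive key exchange
(see \cite{BZ}).

\section{Infons as keys}\label{KEYS}

In this section and the next one a primal calculus is fixed. Our only tool is
hierarchical IBE (HIBE) of unbounded depth.

\begin{theo}[D\"ottling, Garg \cite{DG2}]\label{HIBE}
If IBE exists, then there is a scheme with polynomial-time algorithms and the
following properties.
\begin{enumerate}
\item Identities are binary words of arbitrary length. Key generation produces a
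public key $mpk$ and a key $sk[\varepsilon]$ for the empty word.
\item The key $sk[ww']$ can be computed from $sk[w]$ and $w'$. The key $sk[w]$ is
determined by the initial keys and $w$, has length polynomial in $\lambda+|w|$,
and decrypts $\enc(mpk,w,m)$.
\item Let an adversary name $w$ in advance and then obtain $mpk$ and keys for any
identities that are not prefixes of $w$. It cannot distinguish
$\enc(mpk,w,m)$ from $\enc(mpk,w,m')$ for messages $m,m'$ of equal length chosen
by itself.
\end{enumerate}
\end{theo}

A word counts as its own prefix. The uniqueness in item 2 holds because that
construction takes the coins for each node of the identity tree from a
delegatable pseudorandom function. By means of a prefix-free code we may use
arbitrary finite objects as letters of an identity. We pad $sk[w]$ so that its
length depends only on $\lambda$ and $w$. Every atom $a$ will have its own
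instance of the scheme, with keys $mpk_a$ and $sk_a[w]$.

\subsection*{Keys that can be weakened}

Put
$$
N_g=2^{2^g},\qquad \delta_g=N_g^{-2}.
$$
A {\em cell of rank} $g\ge1$ is an interval $I=((i-1)\delta_g,\,i\delta_g]$ with
$1\le i\le N_g^2$. Its right endpoint is denoted by $r(I)$. The cell $I$ lies in a
unique cell $I_h$ of each rank $h<g$.

Our identities are made of letters of three kinds: infons, cells $I$, and
marked cells $I^\circ$. The subsequence of infons in an identity is its
{\em route}. Let $I$ have rank $g$. An identity is {\em admissible for} $I$ if
its cell letters, in order, are
$$
I_1^\circ,\ \ldots,\ I_{g-1}^\circ,\ I,
$$
and for each $h\le g$ at most $N_{h-1}$ infons precede the $h$-th of them.
Admissibility for $I^\circ$ is defined in the same way with $I^\circ$ in the
last place. Let $\Id(I,u)$ be the set of identities with route $u$ that are
admissible for $I$. Such an identity is determined by the positions of its cell
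letters, so
\begin{equation}\label{COUNT}
|\Id(I,u)|\le\prod_{h=1}^{g}(N_{h-1}+1)=N_g-1 .
\end{equation}

\begin{defin}\rm
Let $x\in[0,1]$ be a multiple of $\delta_g$, and let $u$ be a sequence of at most
$N_g$ infons. A {\em bunch} for the atom $a$ with {\em rank} $g$,
{\em threshold} $x$ and route $u$ consists of the following keys $sk_a[w]$,
listed together with their identities $w$, all of which have route $u$:
\begin{itemize}
\item for each cell $I$ of rank at most $g$ with $r(I)>x$, one key with $w$
admissible for $I$;
\item for each cell $I$ of rank $g$ with $r(I)>x$, that is, with
$I\subseteq(x,1]$, one key with $w$ admissible for $I^\circ$.
\end{itemize}
\end{defin}

The holder of a bunch can perform three operations.

{\em Raising} the threshold to a larger multiple of $\delta_g$: delete the keys
that are no longer required.

{\em Refining} to rank $g+1$: replace each key of the second kind, with $w$
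admissible for $I^\circ$, by the keys for $wJ$ and $wJ^\circ$, where $J$ ranges
over the cells of rank $g+1$ inside $I$. The new identities are admissible
because the route has at most $N_g$ members. The threshold does not change.

{\em Extending} by an infon $\chi$, if the route has fewer than $N_g$ members:
replace every $sk_a[w]$ by $sk_a[w\chi]$.

Weakening a key along a tree of intervals is the method of forward-secure
encryption \cite{CHK}. Combining it with a second, independent kind of delegation
is the subject of \cite{YFDL}, where pairings are used. Here the order of the two
kinds of delegation is unknown to the sender, and (\ref{COUNT}) will allow him to
try all orders.

\subsection*{Encryption with an infon}

A {\em key for} $\varphi$ has a rank and a threshold, common to all its parts, and
is defined by induction.
\begin{itemize}
\item A key for $\top$ contains no bunches.
\item A key for an atom is a bunch for it with the empty route.
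\item A key for $\varphi_1\wedge\varphi_2$ is a pair of keys for $\varphi_1$ and
$\varphi_2$.
\item A key for $\chi=\vp{\varphi_1}{\varphi_2}$ is an index $i$ and a key for
$\varphi_i$ with all bunches extended by $\chi$.
\item A key for $\chi=\imp{\theta}{\psi}$ is a key for $\psi$ with all bunches
extended by $\chi$.
\end{itemize}
Keys are raised and refined bunch by bunch. The {\em shape} of a key is what
remains when the strings $sk_a[w]$ are erased and the pairs $(a,w)$ are kept. The
shape and the HIBE instances determine the key.

To encrypt with an infon at a cell $I$ we share the message along the infon, as in
\cite{BL}. In the following recursion $u$ is a sequence of infons, and $s$ is a
fresh random string of length $|m|$:
$$
\begin{array}{ll}
E_I(\top,u,m)=m, &\\[2pt]
E_I(a,u,m)=\bigl(\enc(mpk_a,w,m)\bigr)_{w\in\Id(I,u)}, &\\[2pt]
E_I(\chi,u,m)=\bigl(E_I(\varphi_1,u,s),\,E_I(\varphi_2,u,s\oplus m)\bigr)
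 & \mbox{for }\chi=\varphi_1\wedge\varphi_2,\\[2pt]
E_I(\chi,u,m)=\bigl(E_I(\varphi_1,\chi u,m),\,E_I(\varphi_2,\chi u,m)\bigr)
 & \mbox{for }\chi=\vp{\varphi_1}{\varphi_2},\\[2pt]
E_I(\chi,u,m)=E_I(\psi,\chi u,m)
 & \mbox{for }\chi=\imp{\theta}{\psi}.
\end{array}
$$
Put $E_I(\kappa,m)=E_I(\kappa,\varepsilon,m)$. We call $\kappa$ the {\em lock} of
this ciphertext. Only public keys are needed to compute it.

\begin{lem}\label{DECRYPT}
A key for $\kappa$ of rank $g$ and threshold $x$ decrypts $E_I(\kappa,m)$ whenever
$I$ has rank at most $g$ and $r(I)>x$.
\end{lem}

\proof Follow the recursion, taking both parts of each conjunction and the
disjunct indicated by the key. At an atom reached in this way the argument $u$
lists the disjunctions and implications passed, innermost first. This is the
route of the corresponding bunch. So the bunch contains $sk_a[w]$ for some
$w\in\Id(I,u)$, and the share at this atom can be read. The shares at $\top$ are
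in the clear. The sum of all these shares is $m$. \fin

\begin{lem}\label{HIDE}
Fix a theory $D$, an infon $\kappa\notin D$, a cell $I$ and the shapes of a list of
keys. Assume that the list, $\kappa$ and the number of cells of the same rank as
$I$ have size polynomial in $\lambda$, and that each key in the list
\begin{itemize}
\item[(a)] is a key for an infon from $D$, or
\item[(b)] has threshold at least $r(I)$.
\end{itemize}
An adversary that receives all public keys and the listed keys cannot distinguish
$E_I(\kappa,m)$ from $E_I(\kappa,m')$ for messages of equal length chosen by itself.
\end{lem}

\proof Select nodes of the recursion tree, starting from the root. At a selected
conjunction select one conjunct that is not in $D$. At a selected disjunction select
both disjuncts, and at a selected implication select the consequent. Since $D$ is
closed under the introduction rules, this is possible, and no selected infon is in
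$D$. In particular, all selected leaves are atoms.

The pairs $(s,s\oplus m)$ and $(s\oplus m,s)$ have the same distribution. So we may
assume that at each selected conjunction the fresh random string goes to the
conjunct that is not selected. Then the message affects only the ciphertexts
$\enc(mpk_a,w,\cdot)$ at selected leaves. For each of them $w\in\Id(I,u)$, where
neither $a$ nor any member of $u$ is in $D$.

We claim that if $sk_a[w']$ occurs in a listed key, then $w'$ is not a prefix of such
a $w$. In case (a), closure of $D$ under $(\wedge E_i)$ shows that either the route of
$w'$ is empty and $a\in D$, or this route ends with a member of $D$. The first is
false here, and the second prevents the route from being a prefix of $u$. In case (b)
let $x\ge r(I)$ be the threshold. The last cell letter of $w'$ is either $J$ with
$r(J)>x$, so that $J\ne I$, or $J^\circ$ with $J\subseteq(x,1]$, so that
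$J\cap I=\emptyset$. Neither letter occurs in $w$.

Now change the plaintexts at the selected leaves from those for $m$ to those for $m'$,
one HIBE ciphertext at a time. At each step $a$ and $w$ are known in advance. The
instances of other atoms can be generated, and by the claim the required keys of $a$
can be requested. So item 3 of Theorem \ref{HIBE} applies. By (\ref{COUNT}) there are
polynomially many steps. \fin

\section{Decryption, key cycles and backdoors}\label{CYCLES}

The keys just defined support the introduction rules and $(\wedge E_i)$. For the other
rules one key has to be encrypted with another. If the number of decryptions were
bounded in advance, cycles could be avoided by a finite chain of independent keys, as
in leveled homomorphic encryption \cite{Ge}. To do without a bound we divide time into
rapidly growing epochs, an idea familiar from evolving secret sharing \cite{KNY}. The
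{\em epoch} of a line with stamp $t$ is the least $g\ge1$ with $t\le N_g$. Note that
\begin{equation}\label{EPOCH}
N_g\le\max(4,t^2).
\end{equation}

\begin{defin}\rm
Let $\kappa\vdash\psi$, and let $K$ be a key for $\psi$ of rank $g$ and threshold $x$.
The {\em envelope} of rank $g$ for the pair $(\kappa,\psi)$ {\em made from} $K$ is the
family of ciphertexts
$$
E_I\bigl(\kappa,\ K\mbox{ raised to }r(I)\bigr),
\qquad I\mbox{ of rank }g,\quad r(I)>x.
$$
\end{defin}

Suppose one has a key for $\kappa$ of rank at least $g$ and threshold $x'$, where
$x\le x'<1$. To {\em open} the envelope, take the cell $I$ of rank $g$ with the least
$r(I)>x'$ and apply Lemma \ref{DECRYPT}. The result is a key for $\psi$ whose threshold
$r(I)$ satisfies
\begin{equation}\label{LOSS}
x'<r(I)\le x'+\delta_g .
\end{equation}

An envelope is labelled with its pair and with the stamp of the line where it is made. If
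a line makes several envelopes for the same pair, only the first is kept. A token for
$\varphi$ will consist of a key for $\varphi$ and a set of envelopes, called its
{\em pool}. The algorithms are as follows.

\medskip
$\Setup$ outputs $1^\lambda$ and does nothing else.

$\New$ generates a HIBE instance for $a$, computes the key $K$ for $a$ of rank 1 and
threshold 0, and refines it until its rank is the current epoch. The token is $K$ with
the empty pool. The record $pk_a$ consists of $mpk_a$ and $E_{I_*}(a,m_a)$, where $I_*$ is
the cell of rank 1 with $r(I_*)=1$. If $(\bot E)$ is present and $a\ne\bot$, the record
also contains an envelope for $(\bot,a)$ made from $K$.

$\Read$ decrypts $E_{I_*}(a,m_a)$ with the key of the token.

$\Step$ starts a new pool with all envelopes from the premises and from the directory. It
refines the keys of the premises to the current epoch and raises them to the largest of
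their thresholds. Then it acts according to the rule. Every envelope that it makes is added
to the pool.
\begin{enumerate}
\item For $(\top)$, $(\wedge I)$, $(\wedge E_i)$ and $(\vp{}{}I)$ the new key is obtained
directly from the definition of keys. For $(\top)$ its threshold is 0.
\item For $(\imp{}{}I)$ with conclusion $\chi=\imp{\theta}{\psi}$, let $K$ be the key for
$\psi$. The new key is $K$ extended by $\chi$. An envelope for $(\theta\wedge\chi,\psi)$ is
made from $K$. If $(\bot E_w)$ is present, so is an envelope for $(\bot\wedge\chi,\psi)$.
\item For $(\imp{}{}E)$ or $(\bot E_w)$ applied to $\chi=\imp{\theta}{\psi}$, let $\kappa$ be
$\theta\wedge\chi$ or $\bot\wedge\chi$ respectively. The keys of the premises form a key for
$\kappa$. Open with it the {\em latest} envelope for $(\kappa,\psi)$ in the pool, and refine
the result to the current epoch. This is the new key. Finally {\em renew} the envelope: make
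from the new key another envelope for $(\kappa,\psi)$.
\item For $(\bot E)$ with conclusion $\varphi$, open and renew, as in item 3, the latest
envelope for $(\bot,a)$, for each atom $a\ne\bot$ of $\varphi$. Raise the resulting keys, the key
for $\bot$ and a key for $\top$ to the largest of their thresholds. Every infon is derivable from
its atoms and $\top$ by introduction rules. Build $\varphi$ in a fixed way of this kind, using
items 1 and 2.
\end{enumerate}

The extensions above are legal: a route lists distinct subformulas of an infon of length at most
$t\le N_g$. Renewal is what makes unlimited use of a cycle possible. Every passage through the
cycle uses newer envelopes, and in the long run these are finer.

\begin{lem}\label{CORRECT}
In every run all the prescribed envelopes exist and can be opened, and the key of every line has
threshold less than $1/2$. The algorithms form an implementation.
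\end{lem}

\proof We use induction along the script. The {\em ancestors} of a line are the line itself and the
ancestors of its premises. The pool of a line contains the pools of its ancestors, and thresholds
never decrease from a premise to the conclusion.

Call a subformula {\em accessible} if it is reached from the whole infon by passing to conjuncts and
consequents zero or more times. The pool of a line contains envelopes for the pairs listed in item 2
for every accessible implication $\chi$ of its infon. Indeed, an accessible implication of a
conclusion is either accessible in a premise or is created by item 2 at that line. Envelopes for
$(\bot,a)$ are in the directory. So the envelope to be opened exists. Its rank does not exceed the
current epoch. It was made at a declaration or at an ancestor of a premise, hence from a key whose
threshold does not exceed the current one. The current threshold is less than 1 by the induction
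hypothesis. So the envelope can be opened.

Let $x_j$ be the threshold of line $j$, and let $U_j$ be the set of envelopes opened at its ancestors.
For an envelope $e$ of rank $g$ write $\delta(e)=\delta_g$. We claim that
\begin{equation}\label{SUM}
x_j\le\sum_{e\in U_j}\delta(e).
\end{equation}
A line without premises has threshold 0. Otherwise let $i$ be a premise with the largest threshold. If
line $j$ opens nothing, then $x_j=x_i$ and $U_i\subseteq U_j$. If it opens something, then by
(\ref{LOSS}) we have $x_j\le x_i+\delta(e)$ for some $e$ opened at $j$. This $e$ is not in $U_i$.
Otherwise an ancestor of $i$ would have renewed it, and $e$ would not be the latest envelope for its
pair. So (\ref{SUM}) holds for $j$.

A line makes no more envelopes than its length, and the lines of epoch $g$ have total length at most
$N_g$. So the whole run contains at most $N_g$ envelopes of rank $g$, and
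$$
x_j\le\sum_{g\ge1}N_g\delta_g=\frac14+\frac1{16}+\frac1{256}+\cdots<\frac12 .
$$
In particular $x_j<r(I_*)$, and $\Read$ is correct by Lemma \ref{DECRYPT}.

It remains to estimate the cost at a line with stamp $t$ and epoch $g$. A bunch contains at most
$3N_g^2$ HIBE keys. Each identity consists of at most $t$ infons of length at most $t$ and at most $g$
cells. A key has $O(t)$ bunches. An envelope consists of at most $N_g^2$ ciphertexts $E_I$, and by
(\ref{COUNT}) each of them has $O(tN_g)$ components. A pool contains at most $t$ envelopes, and pools are
never encrypted. By (\ref{EPOCH}) all sizes and running times are polynomial in $\lambda+t$. \fin

\begin{lem}\label{SECURE}
This implementation is secure.
\end{lem}

\proof Fix a script and a set $X$ of lines, and let $D=\{\varphi\mid\Gamma\vdash\varphi\}$. By Lemma
\ref{CORRECT} every decryption in a run returns the key that was encrypted. Hence the script alone
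determines the shapes of all keys, the labels of the envelopes in each pool, and the list of all
ciphertexts $E_I(\kappa,\cdot)$ that are computed, with their cells, locks and shapes of plaintexts.

So the view can be assembled, without any decryption, from the public keys $mpk_a$, the keys of the lines
in $X$, and these ciphertexts, which are computed with independent coins. Each ciphertext is of one of two
types:
\begin{itemize}
\item $E_{I_*}(a,m_a)$;
\item $E_I(\kappa,K)$, where $K$ is a key of threshold $r(I)$ for an infon $\psi$ with
$\kappa\vdash\psi$.
\end{itemize}
Call a ciphertext {\em shut} if its lock is not in $D$. Order the shut ciphertexts by nondecreasing $r(I)$.
In this order, replace their plaintexts one at a time by strings of zeros of the same length.

Consider the step that changes a ciphertext at the cell $I$. The secret keys needed to assemble the views
before and after this step are the following.
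\begin{enumerate}
\item The keys of the lines in $X$. They are keys for infons from $\Gamma\subseteq D$.
\item The keys inside ciphertexts that are not shut. Here $\kappa\in D$ and $\kappa\vdash\psi$, so they too
are keys for infons from $D$.
\item The keys inside shut ciphertexts that have not been changed yet, including the current one. Their
thresholds are at least $r(I)$.
\end{enumerate}
All of them are allowed in Lemma \ref{HIDE}, so the two views are indistinguishable. There are polynomially
many steps. After the last one the view depends on $m_a$ only for $a\in D$. It is therefore the same for both
assignments of contents. \fin

\begin{theo}\label{UPPER}
If IBE exists, then every primal calculus has a secure implementation in which $\Setup$ outputs only
$1^\lambda$.
\end{theo}

\proof Combine Theorem \ref{HIBE} with Lemmas \ref{CORRECT} and \ref{SECURE}. \fin

\section{Identity-based encryption from primal implication}\label{CONVERSE}

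The converse uses very little about the calculus. Call a calculus {\em classically sound} if its inferences
preserve truth under all Boolean valuations, with the connectives read classically and $\bot$ false. All primal
calculi are classically sound.

\begin{lem}\label{LOWER}
Suppose a classically sound calculus has inferences, computable in polynomial time, for all instances of
$(\imp{}{}I)$ and $(\imp{}{}E)$. If it has a secure bounded implementation, then one-way functions and IBE exist.
\end{lem}

\proof If scripts must declare $\bot$, we do this immediately after $\Setup$ and discard the token. Contents that
are not specified are $0^\lambda$.

First we obtain public-key encryption. Key generation runs $\Setup$ and declares an atom $b$. The public key is
$pp$ with the directory, and the secret key is the token of $b$. To encrypt a bit $\beta$, declare an atom $q$ with
content $\beta^\lambda$, derive $\imp{b}{q}$, and output its token and $pk_q$. Decryption is $(\imp{}{}E)$ followed
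by $\Read$. The scheme is secure because $\imp{b}{q}\not\vdash q$. Hence one-way functions and pseudorandom functions
exist.

For IBE take atoms $b$, $q$ and $z_{i,e}$, where $1\le i\le\lambda$ and $e\in\{0,1\}$. For binary words of length at
most $\lambda$ define
$$
\varphi_\varepsilon=b,\qquad \varphi_{we}=\imp{z_{|w|+1,e}}{\varphi_w}.
$$
We use lines of the following kinds, in this order: the declarations of the atoms other than $q$; the derivations of
$\varphi_{we}$ from $\varphi_w$, one kind for each pair $(|w|,e)$, ordered lexicographically; the declaration of $q$;
a derivation of $\imp{\varphi_w}{q}$ from $q$; a derivation of $q$ by $(\imp{}{}E)$. Let $\ell$ be a polynomial bound
on their lengths. A line of the $k$-th kind gets the stamp $k\ell$, and $n$ is the largest stamp. These stamps are legal
in any script that follows the order and uses each kind at most once.

The scheme works as follows.
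\begin{itemize}
\item Run $\Setup$ and declare all atoms except $q$. The master public key is $pp$ with the directory. The master secret
key is the token of $b$ and a pseudorandom function $f$.
\item The key of an identity $v\in\{0,1\}^\lambda$ is a token for $\varphi_v$. It is derived from $b$ along the prefixes
$w$ of $v$, using $f(w)$ as the coins of the step that gives $\varphi_w$.
\item To encrypt $\beta$ to $v$, declare $q$ with content $\beta^\lambda$ and derive $\imp{\varphi_v}{q}$. Output its token
and $pk_q$.
\item To decrypt, apply $(\imp{}{}E)$ and $\Read$.
\end{itemize}
Together these actions form a run of a script, so decryption is correct.

Let $v$ be the attacked identity, and replace $f$ by a random function. A {\em sibling} is a word obtained from a nonempty
prefix of $v$ by changing the last bit. Consider the script that derives $\varphi_w$ for all prefixes and all siblings $w$,
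and then declares $q$ and derives $\imp{\varphi_v}{q}$. Let $X$ consist of the last line and the lines of the siblings.

Every identity other than $v$ extends exactly one sibling. Its key can be derived from the token of that sibling, using the
directory without $pk_q$ and sampling the random function as needed. So the view of $X$ suffices to simulate the attack
perfectly.

Finally, make the atoms $z_{i,v_i}$ true and all other atoms false. The infons of the siblings are true, since their
antecedents are false. The infon $\varphi_v$ is false, so $\imp{\varphi_v}{q}$ is true, while $q$ is false. Thus
$\Gamma\not\vdash q$, and the view hides $\beta$. \fin

Theorem \ref{UPPER} and Lemma \ref{LOWER} give our main result.

\begin{theo}\label{MAIN}
For every primal calculus {\bf L} the following are equivalent:
\begin{enumerate}
\item IBE exists;
\item {\bf L} has a secure implementation;
\item {\bf L} has a secure bounded implementation.
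\end{enumerate}
\end{theo}

\com The scripts in Lemma \ref{LOWER} contain no key cycles and at most one decryption. So once ciphertexts can be used as keys,
no further assumption is needed for conjunctions, group keys, both backdoors, cycles and runs of unlimited length.

\section{Intuitionistic implication and witness encryption}\label{INT}

Let {\bf Int} be the implicational fragment of intuitionistic logic. Its inference is a natural deduction proof together with a
list of premises that contains all the open assumptions. Thus $\Step$ may now reason hypothetically, about infons for which it has
no tokens.

A {\em witness encryption} scheme for an NP relation \cite{GGSW} encrypts a message to an instance. Any witness for the instance
decrypts it. If the instance has no witness, then encryptions of messages of equal length are indistinguishable.

\begin{lem}\label{WELOWER}
If {\bf Int} has a secure bounded implementation, then witness encryption for NP exists.
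\end{lem}

\proof It is enough to treat satisfiability of a CNF $F$ with $k$ variables and clauses $C_1,\ldots,C_l$. We encode it in the manner
of Statman \cite{St}. Take atoms $z_{i,e}$, $c_j$ and $s_0,\ldots,s_k$. Let $\Gamma_F$ consist of the infons
$$
\begin{array}{ll}
(z_{i,e}\to s_i)\to s_{i-1} & \mbox{for }1\le i\le k,\ e\in\{0,1\},\\[2pt]
z_{i,e}\to c_j & \mbox{if the value $e$ of the $i$-th variable satisfies }C_j,\\[2pt]
c_1\to(c_2\to\cdots(c_l\to s_k)). &
\end{array}
$$
A satisfying assignment $\alpha$ gives a proof of $s_0$ from $\Gamma_F$ of polynomial size. Assume all $z_{i,\alpha_i}$ and derive all
$c_j$ and then $s_k$. For $i=k,\ldots,1$ discharge $z_{i,\alpha_i}$ and obtain $s_{i-1}$.

Suppose $F$ is unsatisfiable. Take the Kripke model whose worlds are the binary words $w$ of length at most $k$, ordered by extension and
regarded as partial assignments. Let $w$ force $z_{i,e}$ iff $i\le|w|$ and $w_i=e$; let it force $c_j$ iff it makes a literal of $C_j$ true;
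let it force $s_i$ iff $i<|w|$. If $w$ does not force $s_{i-1}$, then $|w|<i$, and $w$ has an extension of length $i$ that forces $z_{i,e}$
but not $s_i$. So the infons of the first group hold everywhere. Those of the second group hold by definition. The last infon holds because
no world forces all $c_j$. The root does not force $s_0$, so $\Gamma_F\not\vdash s_0$.

To encrypt a bit $\beta$ to $F$, run the script that declares all the atoms and derives each member of $\Gamma_F$ from its last atom. The
content of $s_0$ is $\beta^\lambda$, and the other contents are $0^\lambda$. Choose $n$ so that there is room for one more line containing a proof
as above. The ciphertext is the view of the lines that carry $\Gamma_F$. A satisfying assignment decrypts it by one call of $\Step$ and one call
of $\Read$. If there is no such assignment, the view hides $\beta$. \fin

In the other direction the particular rules do not matter. Call a calculus {\em structural} if all its atoms are ordinary ones, named by binary
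strings, injective renamings of atoms take inferences to inferences, substitutions preserve $\vdash$, and some infon is derivable without
assumptions. The calculus {\bf Int} is structural.

By {\em NIZK proofs} we mean non-interactive zero-knowledge proofs for NP with a common reference string, perfect completeness and statistical
soundness: with overwhelming probability over the reference string, no false statement of the prescribed length has an accepted proof. Such proofs
are witness indistinguishable, also when many are given for the same string \cite{FLS}.

\begin{lem}\label{WEUPPER}
If one-way functions, NIZK proofs and witness encryption for NP exist, then every structural calculus has a secure bounded implementation.
\end{lem}

\proof A token will be a derivation in which the holders of the premises have signed each step. Encrypting to the existence of a signature goes
back to \cite{GGSW}. The signatures use the alternative-witness method of \cite{FLS}.

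Fix a pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ and a statistically binding commitment scheme \cite{Na}. We shall form triples
$(y',\chi,y)$, where $y',y\in\{0,1\}^{2\lambda}$ and $\chi$ is an infon. Only infons up to a fixed length, polynomial in $\lambda+n$, are allowed. This
length accommodates every infon of length $n$ after $2\lambda$ bits are appended to each of its atoms. Triples, and lists of at most $n$ triples, are
padded to fixed lengths.

$\Setup$ outputs a reference string and a commitment $com$ to the empty list. A {\em signature} for $(y',\chi,y)$ is an accepted NIZK proof of the statement
\begin{equation}\label{SIG}
y'\in{\rm range}(G)\quad\mbox{or}\quad com\mbox{ opens to a list containing }(y',\chi,y).
\end{equation}
A {\em certificate} is a sequence of {\em nodes} $(\chi,y)$, each justified in one of two ways:
\begin{itemize}
\item $\chi$ is an atom whose name ends with $y$;
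\item the node is supplied with an inference with conclusion $\chi$ and, for each premise $\chi_i$, with an earlier node $(\chi_i,y'_i)$ and a signature for
$(y'_i,\chi,y)$.
\end{itemize}
A {\em witness for} $\chi$ is a certificate with last node $(\chi,y)$ together with a string $\sigma$ such that $G(\sigma)=y$.

At line $j$ the algorithm $\New$ or $\Step$ chooses a random $\sigma_j$ and puts $y_j=G(\sigma_j)$. If the line declares $a$, let $\hat a$ be the atom whose name
is that of $a$ followed by $y_j$. The map $a\mapsto\hat a$ is an injective renaming, and we apply it to infons and inferences. The token of a line $j$ that carries
$\varphi_j$ is a witness for $\hat\varphi_j$ with last node $(\hat\varphi_j,y_j)$ and secret $\sigma_j$. For a declaration the certificate has just this node. For an
inference, $\Step$ concatenates the certificates of the premises, drops repeated nodes, and appends the new node with the renamed inference. It produces the signatures
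from the secrets of the premises.

A certificate obtained in this way has $O(n)$ nodes, so all tokens have length at most $M$ for some $M$ polynomial in $\lambda+n$. The record $pk_a$ consists of $\hat a$
and a witness encryption of $m_a$ to the statement ``there is a witness for $\hat a$ of length at most $M$''. $\Read$ decrypts it with the token. This is a bounded
implementation.

To prove security, call a line $j$ {\em hidden} if $\Gamma\not\vdash\varphi_j$. No line of $X$ is hidden. Choose all $\sigma_j$ at the start of the run. Let $\Lambda$ be the
list of triples $(y_i,\hat\varphi_j,y_j)$ such that $i$ is hidden and is a premise of $j$. We make three changes.
\begin{enumerate}
\item Let $com$ be a commitment to $\Lambda$. Its opening is not used, so the change is undetectable by the hiding property.
\item Produce the signatures of hidden premises from the opening of $com$. This is undetectable by witness indistinguishability.
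\item Now the secret of a hidden line $i$ is used only to compute $y_i$. Replace each such $y_i$, everywhere, by a uniformly random string. This is undetectable by
pseudorandomness.
\end{enumerate}
After these changes the following holds with overwhelming probability: no hidden line has $y_i\in{\rm range}(G)$, the commitment opens only to $\Lambda$, and false statements
(\ref{SIG}) have no accepted proofs. Assume this.

Let $h$ be the substitution that takes $\hat a$ to $a$ for each declared $a$, and takes all other atoms to a fixed derivable infon. The set
$D^*=\{\chi\mid\Gamma\vdash h(\chi)\}$ is a theory, because the calculus is structural. We claim that in {\em any} certificate, a node $(\chi,y)$ with $\chi\notin D^*$ has
$y=y_j$ for a hidden line $j$.

The proof is by induction on the certificate. If the node is justified as an atom, then $\chi=\hat a$ for a declared $a$ with $\Gamma\not\vdash a$, and we take the line that
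declares $a$. Otherwise some premise is outside $D^*$. By the induction hypothesis its node has the string $y_i$ of a hidden line. The first alternative of (\ref{SIG}) is then
false, so $(y_i,\chi,y)\in\Lambda$. Thus $(\chi,y)=(\hat\varphi_j,y_j)$ for some line $j$, which is hidden since $\chi\notin D^*$. The claim is proved.

It follows that $\hat a$ has no witness when $\Gamma\not\vdash a$. By the security of witness encryption we can change the contents of these atoms one at a time. Undoing changes
3, 2 and 1 gives the view for the second assignment. \fin

\begin{theo}\label{MAININT}
If {\bf Int} has a secure bounded implementation, then IBE and witness encryption for NP exist. If NIZK proofs exist, the following are equivalent:
\begin{enumerate}
\item one-way functions and witness encryption for NP exist;
\item every structural calculus has a secure bounded implementation;
\item {\bf Int} has a secure bounded implementation.
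\end{enumerate}
\end{theo}

\proof The calculus {\bf Int} satisfies the hypotheses of Lemma \ref{LOWER}. That lemma and Lemma \ref{WELOWER} give the first statement and the implication from 3 to 1. Lemma
\ref{WEUPPER} leads from 1 to 2, and 3 is a special case of 2. \fin

\com Theorems \ref{MAIN} and \ref{MAININT} do not prove that {\bf Int} is strictly harder to implement than {\bf P}. They show that a general way of passing from an implementation of
{\bf P} to one of {\bf Int} would derive witness encryption from IBE. At present the constructions of witness encryption from standard assumptions go through indistinguishability
obfuscation; see \cite{HS} for an account and for a construction in the generic group model. We leave open whether Theorem \ref{UPPER} holds without a clock, and whether it extends to
adversaries that choose the script adaptively or supply tokens of their own.

\end{document}
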